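# What the Gamma Layer Buys: Sharp Variational Gaps in Bayesian Domain Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian domain reweighting infers a data mixture over $K$ domains with a Dirichlet distribution whose concentrations are independent Gamma variables. How much this extra layer improves the attainable evidence lower bound (ELBO) appears not to have been asked. We answer this for the linearized likelihood behind the method's meta-update. If the domain scores span a range of $hK$, the best plain Dirichlet loses $\Theta(K)$ nats in the worst case and can return the wrong mixture. The Gamma layer lowers the loss to $O(1)$ when $h<1$. When $h>1$ its worst-case loss is asymptotic to $c(1-1/h)\sqrt K$, with an explicit $c\approx0.428$. More independent layers cannot remove this transition: over all normalized vectors of independent variables, the same law holds with $c\approx0.402$. In contrast, a sorted stick-breaking distribution loses at most $1+\frac12\log K$ nats for every score vector.

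## 1 Introduction

The proportions in which domains enter a pre-training corpus affect the resulting language model. DoReMi (Xie et al., 2023) and DoGE (Fan et al., 2024) optimize these proportions as a deterministic vector. ByDoRe (Yuan et al., 2026) instead fits a distribution over them. It draws independent $\beta_k\sim\mathrm{Gamma}(a_k,b_k)$, draws $w\sim\mathrm{Dir}(\beta)$, and maximizes an ELBO under the uniform prior.

The guarantees stated for ByDoRe concern stationarity. They leave open how good the *best* member of the family is, and whether the Gamma layer improves it. We study this through the variational gap, the smallest KL divergence from a member of the family to the posterior.

**Table 1.** Worst-case gap in nats when the domain scores span at most $hK$. The $\sqrt K$ entries are asymptotic, with rounded constants.

| Family | $0<h<1$ | $1<h<\infty$ | $h=\infty$ |
|---|---|---|---|
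| Dirichlet | $\Theta(K)$ | $\Theta(K)$ | $\infty$ |
| Gamma–Dirichlet | $O(1)$ | $0.428(1-\frac1h)\sqrt K$ | $0.428\sqrt K$ |
| All normalized independent laws | $O(1)$ | $0.402(1-\frac1h)\sqrt K$ | $0.402\sqrt K$ |
| Sorted stick-breaking | $\le1+\frac12\log K$ | $\le1+\frac12\log K$ | $\le1+\frac12\log K$ |

This paper makes three contributions.

(1) For every score vector, we determine the gaps of the first three families up to absolute factors and an additive $O(\log K)$. We also show that dropping the Gamma layer can move the output mixture by a constant in $\ell_1$.

(2) We locate a transition at score range $K$ and find the exact constants above it. The lower bound assumes only independence, with no moment, density or parametric condition.

(3) We give a closed-form distribution that avoids the $\sqrt K$ loss.

## 2 Methods

### 2.1 Preliminaries

**Problem Setup.** Let $\Delta$ be the open probability simplex in $\mathbb R^K$ and $u$ its uniform law. ByDoRe scores a mixture by the validation log-likelihood after the step $\theta-\eta\sum_kw_k\nabla\ell_k$, and gives the KL term weight $\lambda$. Linearize in the step and divide by $\lambda$. Up to a constant, the ELBO becomes

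$$-\mathbb E_q\langle g,w\rangle-\mathrm{KL}(q\|u)=\log\mathbb E_ue^{-\langle g,w\rangle}-\mathrm{KL}(q\|p_g),\qquad p_g(w)\propto e^{-\langle g,w\rangle},\tag{1}$$

with *scores* $g_k=(\eta/\lambda)\langle\nabla\log p(\mathcal D_{\rm val}\mid\theta),\nabla\ell_k\rangle$. The ELBO lost by a family $\mathcal Q$ is

$$\mathrm{Gap}_{\mathcal Q}(g)=\inf_{q\in\mathcal Q}\mathrm{KL}(q\|p_g).$$

We use the exact mean $\mathbb E_qw$ in (1), whereas ByDoRe's implementation substitutes a ratio of Gamma means.

A perturbation of $\log p_g$ with oscillation $\delta$ changes each gap by at most $\delta$. Our lower bounds therefore also apply to fully trained models. Indeed, suppose the trained model is the mixture of the domain distributions, and the validation set is $n$ copies of a token of probability $1-g_k/n$ in domain $k$, with $g\ge0$. The likelihood $(1-\langle g,w\rangle/n)^n$ then converges uniformly to $e^{-\langle g,w\rangle}$.

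**Variational Families.** Write $\mathrm{Dir}$ for the Dirichlet family and $\Gamma\mathrm D$ for the Gamma–Dirichlet family. Write $\mathrm{NI}$ for all laws of $X/\sum_kX_k$ with independent $X_k\in(0,\infty)$. Taking $X_k\mid\beta_k\sim\mathrm{Gamma}(\beta_k,1)$ shows that $\Gamma\mathrm D\subset\mathrm{NI}$. The class NI also contains Concrete laws, softmax images of diagonal Gaussians, and coordinatewise hierarchies of any depth.

### 2.2 Formulation of the Gap

There is a unique $\tau>-\min_kg_k$ for which the numbers $m_k=1/(g_k+\tau)$ sum to one. Order the domains so that $m_1\ge\dots\ge m_K$, and set

$$\Lambda=\sum_{k=1}^K\log(1+Km_k^2),\qquad\Xi=(K-1)\log\frac{\mathrm{AM}(m_2^{-1/2},\dots,m_K^{-1/2})}{\mathrm{GM}(m_2^{-1/2},\dots,m_K^{-1/2})},\tag{2}$$

where AM and GM are the arithmetic and geometric means. Since $\log(1+x^2)\le x$, we always have $\Lambda\le\sqrt K$.

The sharp constants come from a scalar problem. With Exp the unit exponential law, define

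$$J_{\rm NI}(x)=\min\Big\{\mathrm{KL}(Y\|\mathrm{Exp})+\tfrac{x^2}2\operatorname{Var}Y:\ Y>0,\ \mathbb EY=1\Big\}.\tag{3}$$

Define $J_{\Gamma\rm D}$ by restricting $Y$ to Gamma laws, and put $c_{\mathcal Q}=\sup_{x>0}J_{\mathcal Q}(x)/x$. Numerically, $c_{\Gamma\rm D}\approx0.428$ and $c_{\rm NI}\approx0.402$. No proof uses these decimals.

### 2.3 Sampling Algorithm

**Algorithm 1 (Sorted stick-breaking).**

1. Compute and sort $m$. For $j\ge2$ put $b_j=(m_1+\dots+m_{j-1})/m_j$.
2. Draw independent $V_j\sim\mathrm{Beta}(1,b_j)$ for $j\ge2$, and set $V_1=1$.
3. Output $w_j=V_j\prod_{i>j}(1-V_i)$.

### 2.4 Theoretical Guarantees

Throughout, $K\ge3$, and $c,C>0$ are absolute constants that may change between occurrences.

**Theorem 2.1 (Every Score Vector).** For all $g\in\mathbb R^K$,

$$c\,\Xi-C\log K\le\mathrm{Gap}_{\rm Dir}(g)\le C\,\Xi+C\log K,$$

$$c\Lambda-C\log K\le\mathrm{Gap}_{\rm NI}(g)\le\mathrm{Gap}_{\Gamma\rm D}(g)\le C\Lambda+1.$$

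**Theorem 2.2 (Sharp Transition).** Fix $h\in(0,\infty]$, and let $\mathrm{Gap}_{\mathcal Q}(K,h)$ be the supremum of $\mathrm{Gap}_{\mathcal Q}(g)$ over $\max g-\min g\le hK$.

(a) $\mathrm{Gap}_{\rm Dir}(K,h)=\Theta_h(K)$ for finite $h$, and $\mathrm{Gap}_{\rm Dir}(K,\infty)=\infty$.

(b) If $h<1$, then $\mathrm{Gap}_{\Gamma\rm D}(K,h)\le C/(1-h)$.

(c) If $h\ge1$ and $\mathcal Q\in\{\Gamma\mathrm D,\mathrm{NI}\}$, then as $K\to\infty$,

$$\mathrm{Gap}_{\mathcal Q}(K,h)=\big(c_{\mathcal Q}(1-1/h)+o(1)\big)\sqrt K.$$

**Theorem 2.3 (Output Mixture).** Let $K$ be even, with half the scores equal to $0$ and half equal to $4K/3$. Let $q$ be within one nat of optimal in its family. For $\Gamma\mathrm D$,

$$\|\mathbb E_qw-\mathbb E_{p_g}w\|_1\le C\sqrt{(\log K)/K}.$$

For Dir, this distance is at least $c$ for all large $K$.

**Theorem 2.4 (Stick-Breaking).** For every $g$, the law $q$ produced by Algorithm 1 has mean $m$ and satisfies

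$$\mathrm{KL}(q\|p_g)\le\log\frac{K!\,e^K}{K^K}\le1+\tfrac12\log K.$$

The proofs are in Appendices A–E.

## 3 Analytical Case Studies

### 3.1 Case 1: One Harmful Domain

Take $g=(0,\dots,0,M)$ with $M\to\infty$. Then $\Xi=\frac{K-2}2\log M+O_K(1)$, while $\Lambda\le2$. To suppress one weight without making it extremely spiky, a Dirichlet needs a large total concentration, which freezes all the other weights. The Gamma layer gives each domain its own relative variance and keeps the gap bounded.

### 3.2 Case 2: A Specialized Target

Suppose about $\sqrt K$ domains are equally useful and the rest are strongly penalized. Then $\Lambda\asymp\sqrt K$, the largest possible order. With a single useful domain, $\Lambda$ is only about $\log K$. The hardest targets are therefore moderately specialized.

### 3.3 Mechanism

The following is intuition only. Under a normalized independent law, a fluctuation of the normalizer $S$ rescales all the small weights together, at a cost of about $\frac K2\operatorname{Var}S$. Independence prevents the large coordinates from cancelling one another, so each must give up variance and hence entropy. Equation (3) is this trade-off at $x=\sqrt K\,m_k$. Algorithm 1 draws the small weights first, so the large ones cannot disturb them.

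## 4 Related Work

The posterior $p_g$ is the continuous categorical law of Gordon-Rodriguez et al. (2020), which is the closest earlier work. They note that they know no analogue for it of the normalized-Gamma or stick-breaking constructions of the Dirichlet, and they develop rejection samplers. Theorem 2.2 shows that no normalized independent construction exists for large $K$, and measures how far the best one falls short. Sorting the parameters is already an ingredient of their ordered sampler. Independent Beta stick-breaking is due to Connor and Mosimann (1969). Leake and Vishnoi (2020) sample $p_g$ through its conditional distribution functions. Algorithm 1 trades exactness for an elementary sampler, mean and entropy.

Mean-field gaps are explicit for Gaussian targets (see Margossian and Saul, 2023), and a Gaussian calculation suggests the form of $\Lambda$. Lacker et al. (2022) bound such gaps for strongly log-concave targets. Those results concern product measures. Here the independence is hidden behind a normalizer whose law is arbitrary, and removing that normalizer is the main step of our lower bound.

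Profiles of the form $1/(g_k+\tau)$ are familiar from ensembles with fixed mean energy (Müller et al., 2011). The excess mass $1-1/h$ is analogous to a Bose–Einstein condensate (Evans, 1996).

## 5 Conclusion

The Gamma layer turns an unbounded variational gap into one of order $\sqrt K$. Its worst-case constant is within about 6% of the best among all normalized independent laws, and a different dependence structure reduces the gap to $O(\log K)$. These results concern the optimum of the ELBO, and we make no claim about training dynamics or downstream accuracy. We have not determined the exact order at $h=1$, or whether optimized stick-breaking can remove the logarithm.

## Overview of Appendices

- Appendix A decomposes the gap and solves the scalar problem.
- Appendices B and C prove the upper and lower bounds for $\Gamma\mathrm D$ and NI.
- Appendix D treats the Dirichlet family and the output mixture.
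- Appendix E analyzes Algorithm 1.

## A Decomposition of the Gap

### A.1 Preliminaries

We write $H$ for differential entropy, $\psi$ for the digamma function, and $x_k=\sqrt Km_k$. Gamma laws are given by shape and rate, and $E_1,\dots,E_K$ are independent unit exponentials. We use these standard facts.

**(F1)** KL satisfies data processing, is weakly lower semicontinuous, and is superadditive over a product reference. For any event $A$,
$$P(A)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(A))}.$$
Conditioning the first argument on a variable with $M$ values raises KL by at most $\log M$ on average.

**(F2)** Sums of independent log-concave variables are log-concave. A log-concave $S$ satisfies $\mathbb E|S-\mathbb ES|^6\le C(\operatorname{Var}S)^3$ (Borell). A positive log-concave variable of mean one is dominated by Exp in convex order. A density $e^{-V}$ on an interval with $V''\ge x^2$ has variance at most $x^{-2}$ (Brascamp–Lieb).

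**(F3)** We have $0\le\log a-\psi(a)\le1/a$. A positive variable satisfies $H(Y)\le1+\log\mathbb EY$.

Put $\phi(r)=1/r-1+\log r=\int_1^r(s-1)s^{-2}ds$. Then $z\mapsto\phi(e^z)$ is convex, and

$$\frac{(r-1)^2}{2\max(1,r)^2}\le\phi(r)\le\frac{(r-1)^2}2+\frac{(1-r)_+^3}r.\tag{4}$$

For $r<1$, the upper bound follows from $\phi(r)=\sum_{j\ge2}(1-1/j)(1-r)^j$.

### A.2 An Exact Identity

Let $f$ be the density of $\sum_km_kE_k$ at $1$. With respect to $dw_1\cdots dw_{K-1}$,
$$p_g(w)=\frac{e^{-\sum_kw_k/m_k}}{f\prod_km_k}.$$
So for $W\sim q$ with mean $\mu$,

$$\mathrm{KL}(q\|p_g)=-H(W)+\sum_k\Big(\frac{\mu_k}{m_k}+\log m_k\Big)+\log f.\tag{5}$$

Let $\nu$ be the uniform law on $K\Delta$, and define

$$U_k=\frac{KW_k/m_k}{\sum_jW_j/m_j},\qquad R=\sum_km_kU_k,\qquad G=\mathrm{KL}(U\|\nu)+K\,\mathbb E\phi(R).$$

**Lemma A.1.** We have $e^{-1}\le f\le\min(\sqrt K,1/m_1)$ and

$$G-1-\tfrac12\log K\le\mathrm{KL}(q\|p_g)\le G.$$

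*Proof.* The map $W\mapsto U$ is a bijection. It carries the law of the normalized vector $(m_kE_k)_k$ to $\nu$. That law has density
$$q_0(w)=\frac{(K-1)!}{\prod_km_k\,\big(\sum_kw_k/m_k\big)^{K}}.$$
Since $\sum_kw_k/m_k=K/R$,

$$\frac{p_g}{q_0}=\frac{f_*}f\,e^{-K\phi(R)},\qquad f_*=\frac{K^Ke^{-K}}{(K-1)!}\le\sqrt K.$$

Thus $\mathrm{KL}(q\|p_g)=G+\log(f/f_*)$. Integrating the ratio against $q_0$ gives $f\le f_*$. The density of $\sum_km_kE_k$ is at most $1/m_1$ and is log-concave with mean one. Jensen's inequality and (F3) give $\log f\ge-H(\sum_km_kE_k)\ge-1$. ∎

When $W$ is the normalization of $(m_kY_k)_k$, we write $T=K^{-1}\sum_kY_k$ and $S=\sum_km_kY_k$. Then $U=Y/T$ and $R=S/T$.

### A.3 The Scalar Problem

Let
$$D(a)=\mathrm{KL}(\mathrm{Gamma}(a,a)\|\mathrm{Exp})=1-a+\log a-\log\Gamma(a)+(a-1)\psi(a).$$
A Gamma law of shape $a$ and mean $\mu$ has entropy $1+\log\mu-D(a)$.

**Lemma A.2.** The function $\kappa(a)=2aD'(a)$ is strictly increasing, with $\kappa(1)=0$ and $\kappa(\infty)=1$. Moreover $c\phi\le D\le C\phi$ and $D(a)\ge\frac3{4a}-C$.

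*Proof.* We have $\kappa(a)=2(a-1)(a\psi'(a)-1)$ and $\psi'(a)=\int_0^\infty e^{-as}k(s)\,ds$, where

$$k(s)=\frac s{1-e^{-s}}=1+\frac s2+\sum_{n\ge1}\frac{2s^2}{s^2+4\pi^2n^2}.$$

Termwise, $k'\ge\frac12$ and $k''\le\sum_n(\pi n)^{-2}=\frac16$. Two integrations by parts give $\kappa(a)=1-2\int_0^\infty e^{-as}(k'-k'')\,ds$, which proves the first claim. The others follow because $D>0$ away from $1$, $D''(1)>0$, $D(a)\sim1/a$ at zero, and $D(a)\sim\frac12\log a$ at infinity. ∎

**Lemma A.3.** Fix $x>0$ and $\mathcal Q\in\{\mathrm{NI},\Gamma\mathrm D\}$. The minimum defining $J_{\mathcal Q}(x)$ is attained by a log-concave law of variance at most $\min(1,x^{-2})$. For $\Gamma\mathrm D$, its shape exceeds $\max(1,x^2)$. There is $\omega>-1$ such that

$$\mathrm{KL}(Y\|\mathrm{Exp})+\tfrac{x^2}2\operatorname{Var}Y+\omega(\mathbb EY-1)\ge J_{\mathcal Q}(x)\tag{6}$$

for all square-integrable $Y\ge0$ when $\mathcal Q=\mathrm{NI}$, and for all Gamma $Y$ when $\mathcal Q=\Gamma\mathrm D$. Finally, $J_{\mathcal Q}(x)\le\log(1+x^2)$, and every square-integrable $Y\ge0$ satisfies

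$$\mathrm{KL}(Y\|\mathrm{Exp})+\tfrac{x^2}2\operatorname{Var}Y\ge c\log(1+x^2).\tag{7}$$

*Proof.* **The class NI.** Let $\rho(y)\propto\exp(-(1+\omega)y-x^2(y-1)^2/2)$ on $(0,\infty)$. Its mean decreases continuously from $\infty$ to $0$ as $\omega$ increases, and exceeds one at $\omega=-1$. Choose $\omega>-1$ giving mean one.

Up to an additive constant independent of $Y$, the left side of (6) equals
$$\mathrm{KL}(Y\|\rho)-\tfrac{x^2}2(\mathbb EY-1)^2.$$
Every exponential tilt of $\rho$ has variance at most $x^{-2}$, so $\log\mathbb E_\rho e^{s(Y-1)}\le s^2/(2x^2)$. By the Gibbs variational inequality, the displayed difference is nonnegative. It vanishes at $Y\sim\rho$. This proves (6) and attainment, and (F2) bounds the variance.

**Gamma laws.** Here $J_{\Gamma\rm D}(x)=\min_a\{D(a)+x^2/(2a)\}$. The minimizer $a(x)$ is the unique solution of $a\kappa(a)=x^2$. It increases with $x$ and exceeds $\max(1,x^2)$.

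The optimal cost at mean $\mu$ is $\mu-1-\log\mu+J_{\Gamma\rm D}(x\mu)$. Its derivative is $1-[1-\kappa(a(x\mu))]/\mu$, which increases in $\mu$. The tangent at $\mu=1$ gives (6) with $\omega=-\kappa(a(x))>-1$.

**Order.** Taking $a=1+x^2$ and using $D(a)\le\frac12\log a$ gives the upper bound. For (7), let $v=\operatorname{Var}Y$. If $v\ge(2\pi e)^{-2}$, the variance term suffices. Otherwise
$$\mathrm{KL}(Y\|\mathrm{Exp})\ge-H(Y)\ge-\tfrac12\log(2\pi ev)\ge\tfrac14\log(1/v),$$
and $\log(1+x^2)\le\log(1/v)+x^2v$. ∎

## B Upper Bounds

**Lemma B.1.** Let $Y_k>0$ be independent and log-concave with mean one, and let $\delta\le2/5$. Suppose that for each $k$, either $m_k\le\delta$, or $Y_k\sim\mathrm{Gamma}(a_k,a_k)$ with $m_k/a_k\le\delta$. With $\sigma^2=\sum_km_k^2\operatorname{Var}Y_k$,

$$\mathrm{Gap}_{\rm NI}(g)\le\sum_k\mathrm{KL}(Y_k\|\mathrm{Exp})+(1+C\sigma)\frac{K\sigma^2}2+1.$$

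If every $Y_k$ is Gamma with shape above one, the same bound holds for $\mathrm{Gap}_{\Gamma\rm D}(g)$.

*Proof.* Normalize $(m_kY_k)_k$. Data processing and Lemma A.1 give

$$\mathrm{KL}(q\|p_g)\le\sum_k\mathrm{KL}(Y_k\|\mathrm{Exp})+K\,\mathbb E\phi(S/T).\tag{8}$$

Given the other coordinates, $1/S$ decreases in $Y_k$. Hence $\mathbb E[T/S]\le\mathbb E[1/S]$. Convex order gives $-\mathbb E\log T\le\log K-\psi(K)\le1/K$. Therefore $K\,\mathbb E\phi(S/T)\le K\,\mathbb E\phi(S)+1$.

The function $\delta^{-1}\log(1+\delta s)$ decreases in $\delta$, so either hypothesis yields $\mathbb Ee^{-sm_kY_k}\le(1+\delta s)^{-m_k/\delta}$ for $s\ge0$. Thus

$$\mathbb ES^{-2}\le\int_0^\infty s(1+\delta s)^{-1/\delta}ds=\frac1{(1-\delta)(1-2\delta)}\le C.$$

By (4), Cauchy–Schwarz and (F2), $\mathbb E\phi(S)\le\sigma^2/2+C\sigma^3$. This proves the first claim.

For the second, take $\beta_k=sm_kY_k$, $X_k\mid\beta_k\sim\mathrm{Gamma}(\beta_k,1)$ and $Y_k^s=X_k/(sm_k)$. The normalization of $X$ belongs to $\Gamma\mathrm D$, and (8) applies to $Y^s$. As $s\to\infty$, $Y^s\to Y$ in probability. Since $R\in[Km_K,Km_1]$, the last term of (8) converges. Since $\mathbb EY_k^s=1$, it remains to show $H(X_k)\ge H(\beta_k)-o(1)$.

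Drop the index $k$. Stirling's formula and the behavior of $D$ at zero give

$$H(X\mid\beta)=\mathbb E[1+\log\beta-D(\beta)]\ge\tfrac12\mathbb E\log(2\pi e\beta)-C\,\mathbb E\beta^{-1}.$$

Comparing the law of $\beta$ given $X$ with $\mathcal N(X,1+X)$ gives

$$H(\beta\mid X)\le\tfrac12\mathbb E\Big[\log\big(2\pi(1+X)\big)+\frac{(X-\beta)^2}{1+X}\Big].$$

Given $\beta$, the mean of $\log(1+X)$ is at most $\log\beta+1/\beta$. The mean of the fraction is at most $\beta$, and at most $\beta/(\beta-1)$ when $\beta>1$. It is therefore at most $1+2/\beta$. Hence

$$H(X)=H(\beta)+H(X\mid\beta)-H(\beta\mid X)\ge H(\beta)-C\,\mathbb E\beta^{-1}.$$

Finally, $\mathbb E\beta^{-1}=a/((a-1)sm)\to0$. ∎

**Upper bound for $\Gamma\mathrm D$ in Theorem 2.1.** Take $a_k=1+x_k^2$ and $\delta=1/(2\sqrt K)$. Then $\sum_kD(a_k)\le\Lambda/2$, $K\sigma^2\le\Lambda$ and $\sigma\le1$. ∎

**Proof of Theorem 2.2(b).** Since $1/m_K\ge K$, every $1/m_k$ is at least $(1-h)K$. So $\Lambda\le K\sum_km_k^2\le1/(1-h)$. ∎

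**Upper bound in Theorem 2.2(c).** Choose $x_0\ge1$ with $\log(1+x^2)\le c_{\rm NI}x$ for $x\ge x_0$. Let $Y_k$ attain $J_{\mathcal Q}(x_k)$ if $x_k\le x_0$, and $J_{\Gamma\rm D}(x_k)$ otherwise. For large $K$, Lemma B.1 applies with $\delta=x_0/\sqrt K$, and
$$\sigma^2\le K^{-1}\sum_k\min(x_k^2,1)\le K^{-1/2}.$$
Uniformly in $g$, it follows that

$$\mathrm{Gap}_{\mathcal Q}(g)\le(1+o(1))\sum_k\min(c_{\mathcal Q}x_k,x_k^2)+1.$$

Fix $\varepsilon>0$. Indices with $x_k\le\varepsilon$ contribute at most $\varepsilon\sqrt K$ to the sum. There are at most $\sqrt K/\varepsilon$ other indices. If any exists, then $1/m_1\le\sqrt K/\varepsilon$, so all $m_k\ge1/(hK+\sqrt K/\varepsilon)$. Those other indices therefore carry mass at most $1-1/h+o(1)$. The sum is at most $(c_{\mathcal Q}(1-1/h)+\varepsilon+o(1))\sqrt K$. Let $\varepsilon\to0$. ∎

## C Lower Bounds

### C.1 Additivity of Variance on a Likely Event

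The variables $Y_k$ need not have moments, and conditioning destroys their independence. Symmetrization recovers the additivity of variance with constant tending to one.

**Lemma C.1.** Let $Y_k$ be independent and $L=\sum_kd_kY_k$. Let $A$ be an event determined by $Y$, with $P(A)\ge1-\eta$ and $\mathbb E[L^2\mathbf 1_A]\le v$. Assume $v>0$ and $0<\eta<21^{-4}$. Then some event $B\subset A$ has $P(B)\ge1-21\eta^{1/4}$ and

$$\sum_kd_k^2\operatorname{Var}(Y_k\mid B)\le\frac{1+2\eta^{1/4}}{P(B)^2}\,v.$$

*Proof.* Use primes for an independent copy, and put $N=\sum_kd_k^2(Y_k-Y_k')^2$. Let $\mathcal F$ be generated by the unordered pairs $\{Y_k,Y_k'\}$. Given $\mathcal F$, the difference $L-L'$ is a Rademacher sum with second moment $N$ and fourth moment at most $3N^2$. With $\pi=P((A\cap A')^c\mid\mathcal F)$, Cauchy–Schwarz gives

$$\mathbb E[(L-L')^2\mathbf 1_{A\cap A'}\mid\mathcal F]\ge N(1-\sqrt{3\pi})_+.$$

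The left side has mean $2P(A)\mathbb E[L^2\mathbf 1_A]-2(\mathbb E[L\mathbf 1_A])^2\le2v$. Also $\mathbb E\pi\le2\eta$. For $M=\eta^{-1/4}$ we obtain

$$\mathbb E\min(N,Mv)\le2v+Mv\sqrt{6\eta}\le(2+3\eta^{1/4})v.$$

By Markov's inequality, $P(N>Mv/4)\le20/M$. By Fubini, there is a fixed $y$ such that $\sum_kd_k^2(Y_k-y_k)^2\le Mv/4$ with probability at least $1-20/M$. Let $B$ be the intersection of this event with $A$. On $B\cap B'$ we have $N\le Mv$, so

$$2P(B)^2\sum_kd_k^2\operatorname{Var}(Y_k\mid B)=\mathbb E[N\mathbf 1_{B\cap B'}]\le(2+3\eta^{1/4})v.\qquad∎$$

### C.2 Removing the Normalizer

From now on, $d_k=x_k-K^{-1/2}$.

**Lemma C.2.** Consider any sequence of scores and laws $q\in\mathrm{NI}$ with $K\to\infty$ and $G\le\sqrt K$. There are deterministic $\zeta=\zeta_K>0$ such that $Y_k=\zeta X_k/m_k$ satisfies the following.

(i) For every fixed $s>0$, $K^{-1}\sum_k\mathbb Ee^{-sY_k}\to1/(1+s)$.

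(ii) There are events $B$ with $P(B)\to1$ on which $T\to1$ and $R\to1$ uniformly, and

$$\tfrac12\sum_kd_k^2\operatorname{Var}(Y_k\mid B)\le(1+o(1))\big(K\,\mathbb E\phi(R)+1\big).\tag{9}$$

*Proof.* Put $F(s)=K^{-1}\sum_ke^{-sU_k}$. Under $\nu$, the vector $U$ is distributed as $(E_k)_k$ divided by its average. By the Chernoff and Hoeffding bounds, any fixed deviation of $F(s)$ from $1/(1+s)$ has $\nu$-probability exponentially small in $K$. Since $\mathrm{KL}(U\|\nu)=o(K)$, (F1) shows that $F(s)\to1/(1+s)$ in probability under $q$.

By continuity, choose $\zeta$ so that $K^{-1}\sum_k\mathbb Ee^{-Y_k}=1/2$. By independence, $F(T)=K^{-1}\sum_ke^{-Y_k}$ has variance at most $1/K$, so $F(T)\to1/2$ in probability. Since $F$ is decreasing, comparison with $F(1\pm\varepsilon)$ gives $T\to1$ in probability. Then $F(sT)\to1/(1+s)$ in probability and in mean, which is (i).

Since $\mathbb E\phi(R)\le K^{-1/2}$, also $R\to1$ in probability. Choose $\varepsilon\to0$ slowly enough that $A=\{|T-1|\le\varepsilon,\ |R-1|\le\varepsilon\}$ has probability tending to one. We have $L=\sum_kd_kY_k=\sqrt K\,T(R-1)$. By (4), $L^2\le2(1+\varepsilon)^4K\phi(R)$ on $A$. Apply Lemma C.1 with $v=2(1+\varepsilon)^4K\,\mathbb E\phi(R)+1$. ∎

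We also need to split KL across coordinates. Let $\xi$ be uniform on $[1,1+K^{-2}]$ and independent of everything else. For any random vector $U$ in $K\Delta$,

$$\sum_k\mathrm{KL}(\xi U_k\|\mathrm{Exp})\le\mathrm{KL}(\xi U\|\mathrm{Exp}^{\otimes K})\le\mathrm{KL}(U\|\nu)+C\log K.\tag{10}$$

Indeed, under $\mathrm{Exp}^{\otimes K}$ the coordinate average is $\mathrm{Gamma}(K,K)$ and independent of the direction. The middle term therefore equals $\mathrm{KL}(U\|\nu)+\mathrm{KL}(\xi\|\mathrm{Gamma}(K,K))$. That Gamma density is at least $f_*/e\ge e^{-2}$ on the support of $\xi$.

### C.3 Lower Bound for NI in Theorem 2.1

By Lemma A.1, it suffices to show $c\Lambda\le G+C\log K$. Since $\Lambda\le\sqrt K$, this is immediate if $G>\sqrt K$ or $K$ is bounded. It therefore suffices to prove it eventually, with absolute constants, along every sequence as in Lemma C.2.

Set $I=\lceil K^2T\rceil$ on $B$ and $I=0$ elsewhere. For large $K$, we have $T\in[\frac12,2]$ on $B$, so $I$ takes at most $2K^2+1$ values. On $\{I=i\}$ with $i\ge1$, the bound $U_k\le K$ gives $|\xi U_k-K^2Y_k/i|\le3/K$. Thus

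$$\operatorname{Var}(\xi U_k\mid I=i)\le8\operatorname{Var}(Y_k\mid I=i)+18/K^2.$$

Apply (7) with $x=|d_k|$, and then (10), conditionally on $I=i$. Since $\sum_kd_k^2\le K$,

$$c\sum_k\log(1+d_k^2)\le\mathrm{KL}\big((U\mid I=i)\,\|\,\nu\big)+4\sum_kd_k^2\operatorname{Var}(Y_k\mid I=i)+C\log K.$$

Multiply by $P(I=i)$ and sum over $i\ge1$. By (F1), the law of total variance and (9),

$$cP(B)\sum_k\log(1+d_k^2)\le9G+C\log K.$$

Finally, $x_k^2\le2d_k^2+2/K$ gives $\Lambda\le2\sum_k\log(1+d_k^2)+2$. ∎

### C.4 Lower Bound in Theorem 2.2(c)

The case $h=1$ is trivial, and $h=\infty$ follows from finite $h$ by monotonicity. Fix $1<h<\infty$ and $x>0$, and put

$$n=\Big\lceil\frac{(1-1/h)\sqrt K}x\Big\rceil,\qquad m_k=\frac1{hK}+\frac{1-1/h}n\,\mathbf 1_{k\le n},\qquad g_k=\frac1{m_k}.$$

These scores span at most $hK$, and $d_k\to x$ for $k\le n$. We show that every sequence $q\in\mathcal Q$ has $G\ge nJ_{\mathcal Q}(x)-o(\sqrt K)$. Lemma A.1 and the supremum over $x$ then finish the proof. Since $J_{\mathcal Q}(x)\le x$, we may assume $G\le\sqrt K$ and apply Lemma C.2.

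**Reduction to one coordinate.** Let $e_k=\mathbb E[Y_k\mid B]$. The identity
$$TR=\frac Th+\Big(1-\frac1h\Big)\frac1n\sum_{k\le n}Y_k$$
shows that $n^{-1}\sum_{k\le n}e_k\to1$. Let $Z_k$ have the law of $\xi U_k$ given $B$. With $\omega$ from Lemma A.3, put

$$A_k=\mathrm{KL}(Z_k\|\mathrm{Exp})+\tfrac{x^2}2\operatorname{Var}(Y_k\mid B)+\omega(e_k-1).$$

By (F1), (9) and (10), $\sum_{k\le n}A_k\le G+o(\sqrt K)$. It remains to prove

$$\liminf_{K\to\infty}\min_{k\le n}A_k\ge J_{\mathcal Q}(x).$$

**Compactness.** Choose a minimizing $k=k(K)$, and consider any subsequence on which $A_k$ is bounded above. By (F3),
$$\mathrm{KL}(Z_k\|\mathrm{Exp})\ge\mathbb EZ_k-1-\log\mathbb EZ_k,\qquad\mathbb EZ_k=(1+o(1))e_k.$$
Because $\omega>-1$, the means $e_k$ are bounded, and hence so are the conditional variances.

Pass to a further subsequence on which $Y_k$ given $B$ converges in law to some $Y_\infty$. The means converge by uniform integrability. Both $Z_k$ and the unconditioned $Y_k$ have the same limit law. By lower semicontinuity, $\liminf A_k$ is at least the left side of (6) at $Y_\infty$. This settles $\mathcal Q=\mathrm{NI}$.

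**Identification for $\Gamma\mathrm D$.** We must show that $Y_\infty$ is Gamma. Here $Y_j=t_jX_j$, with $t_j=\zeta/m_j$ and $X_j\mid\beta_j\sim\mathrm{Gamma}(\beta_j,1)$. All $j>n$ share one value $t_j=t$, and

$$\mathbb E[e^{-Y_j}-e^{-2Y_j}\mid\beta_j=b]=(1+t)^{-b}-(1+2t)^{-b}\le b(1+t)^{-b}\le\frac1{\log(1+t)}.$$

By Lemma C.2(i), the unconditional averages over $j>n$ tend to $1/6$. So $t$ is bounded, and $t_k=t\,m_K/m_k\to0$. Now

$$\mathbb Ee^{-sY_k}=\mathbb Ee^{-s_Kt_k\beta_k},\qquad s_K=\frac{\log(1+st_k)}{t_k}\to s.$$

By monotonicity of Laplace transforms and continuity of the limiting transform, the Gamma variables $t_k\beta_k$ also converge in law to $Y_\infty$. A weak limit of Gamma laws is Gamma or a point mass, as their transforms $(1+s/b)^{-a}$ show. A point mass is excluded because $\mathrm{KL}(Y_\infty\|\mathrm{Exp})<\infty$. Hence (6) applies. ∎

## D The Dirichlet Family and the Output Mixture

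Let $q=\mathrm{Dir}(\alpha)$, $\alpha_0=\sum_k\alpha_k$ and $\mu=\alpha/\alpha_0$. Write $W=X/S$ with independent $X_k\sim\mathrm{Gamma}(\alpha_k,\alpha_0)$ and $S=\sum_kX_k$. Since $W$ and $S$ are independent,
$$\sum_kH(X_k)=H(W)+H(S)+(K-1)\mathbb E\log S.$$
Substitution in (5) gives

$$\mathrm{KL}(q\|p_g)=\sum_k\big[D(\alpha_k)+\phi(m_k/\mu_k)\big]-D(\alpha_0)-(K-1)\big(\log\alpha_0-\psi(\alpha_0)\big)+1+\log f.\tag{11}$$

Direct minimization also gives $\Xi=\min_{s>0}\sum_{k\ge2}\phi(\sqrt{sm_k})$. The minimizer satisfies $\sqrt s=\mathrm{AM}(m_k^{-1/2}:k\ge2)\ge\sqrt{K-1}$.

**Lower bound in Theorem 2.1.** Since $\kappa\le1$ and $m_1\ge1/K$,

$$D(\alpha_0)-D(\alpha_1)\le\tfrac12\log(1/\mu_1)\le\tfrac12\big(\log K+\phi(m_1/\mu_1)+1\big).$$

By Cauchy–Schwarz and Lemma A.2,

$$\frac{K-1}{\alpha_0}\le\frac1{K-1}\sum_{k\ge2}\frac1{\alpha_k}\le\frac4{3(K-1)}\sum_{k\ge2}D(\alpha_k)+C.$$

Therefore (11) and (F3) give

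$$\mathrm{KL}(q\|p_g)\ge\Big(1-\frac4{3(K-1)}\Big)\sum_{k\ge2}\big[D(\alpha_k)+\phi(m_k/\mu_k)\big]-C\log K.\tag{12}$$

The prefactor is at least $1/3$. By $D\ge c\phi$ and convexity of $\phi(e^z)$, each bracket is at least $c\,\phi(\sqrt{\alpha_0m_k})$. The sum is thus at least $c\,\Xi$. ∎

**Upper bound in Theorem 2.1.** Take the minimizing $s$ and put $y_k=sm_k$. Choose $\alpha_1=y_1\ge2/3$ and $\alpha_k=\max(y_k,\sqrt{y_k})$ for $k\ge2$. Let $r=\alpha_0/s\ge1$.

For $z\le1$ we have $\phi(rz)\le\phi(r)+\phi(z)$, so $\phi(m_k/\mu_k)\le\phi(r)+\phi(y_k/\alpha_k)$. By (4), Cauchy–Schwarz and $s\ge K-1$,

$$K\phi(r)\le\frac K{2s^2}\Big(\sum_{k\ge2}(\sqrt{y_k}-y_k)_+\Big)^2\le\sum_{k\ge2}(1-\sqrt{y_k})_+^2\le2\,\Xi.$$

For $k\ge2$ we have $D(\alpha_k)+\phi(y_k/\alpha_k)\le C\phi(\sqrt{y_k})$, using $\phi(y)\le4\phi(\sqrt y)$ when $y\ge1$. Finally, $D(\alpha_1)-D(\alpha_0)\le D(2/3)$. Insert these bounds and $f\le\sqrt K$ into (11). ∎

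**Proof of Theorem 2.2(a).** For finite $h$, all $1/m_k\le(1+h)K$, and the geometric mean in (2) is at least $\sqrt{K-1}$. So $\Xi=O_h(K)$.

Conversely, give $\lceil K/2\rceil$ domains score $0$ and the rest score $hK$. Since $1/m_1\le K$, the two values of $m_k$ differ by a factor of at least $1+h$. So $\Xi=\Omega_h(K)$.

For $g=(0,\dots,0,M)$ with $M\to\infty$, we have $m_K\sim1/M$ and $m_k\to1/(K-1)$ otherwise. So $\Xi\to\infty$. Theorem 2.1 now gives all three claims. ∎

**Proof of Theorem 2.3.** Here $Km_k$ takes the values $\frac32$ and $\frac12$. For any $q$ with mean $\mu$, choose $j$ with $\mu_j\ge1/K$. By (F3), $H(W)\le\sum_{k\ne j}(1+\log\mu_k)$. Then (5) gives
$$\sum_k\phi(m_k/\mu_k)\le\mathrm{KL}(q\|p_g)+\log K.$$
Pinsker's inequality yields

$$\|\mu-m\|_1^2\le2\sum_km_k\phi(m_k/\mu_k)\le\frac3K\big(\mathrm{KL}(q\|p_g)+\log K\big).$$

Apply this to $p_g$ and to a near-optimal $q\in\Gamma\mathrm D$. Since $\Lambda\le5/4$, the first claim follows from Theorem 2.1.

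For the second, let $d_0=\min_s\frac12[D(s/2)+D(3s/2)]$, attained at $s_0$. Suppose near-optimal Dirichlet laws have $\|\mu-m\|_1\to0$ along a subsequence. Then $\mu_k/m_k\to1$ uniformly outside $o(K)$ indices. Since $D$ is continuous and diverges at $0$ and $\infty$, (12) gives $\mathrm{KL}(q\|p_g)\ge(d_0-o(1))K$.

Now take $\alpha_0=s_0K$ and let $K\mu_k$ take the values $\frac32-\varepsilon$ and $\frac12+\varepsilon$. We have $s_0/2\le1\le3s_0/2$, so $D'(s_0/2)<D'(3s_0/2)$. The average of the $D(\alpha_k)$ therefore drops linearly in $\varepsilon$, while each $\phi(m_k/\mu_k)$ is $O(\varepsilon^2)$. For a small fixed $\varepsilon$, (11) is at most $(d_0-c)K+C\log K$, contradicting near-optimality.

Thus $\|\mu-m\|_1\ge c$ for large $K$, while $\|\mathbb E_{p_g}w-m\|_1\to0$. ∎

## E Analysis of Sorted Stick-Breaking

**Proof of Theorem 2.4.** Put $M_j=m_1+\dots+m_j$. Then $\mathbb EV_j=m_j/M_j$, so $\mathbb Ew_j=m_j$ by telescoping.

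The map $(V_2,\dots,V_K)\mapsto(w_2,\dots,w_K)$ has Jacobian $\prod_{j\ge2}(1-V_j)^{j-2}$. Also $H(V_j)=1-\log b_j-1/b_j$ and $\mathbb E\log(1-V_j)=-1/b_j$. Hence

$$H(w)=\sum_{j\ge2}\Big(1-\log b_j-\frac{j-1}{b_j}\Big).$$

Insert this into (5), using $b_jm_j=M_{j-1}$ and $\log M_{j-1}=-\sum_{i\ge j}\log(1+1/b_i)$. The result is

$$\mathrm{KL}(q\|p_g)=1+\log(m_1f)+\sum_{j=2}^K(j-1)\Big[\frac1{b_j}-\log\Big(1+\frac1{b_j}\Big)\Big].$$

Lemma A.1 gives $m_1f\le1$, and sorting gives $b_j\ge j-1$. Since $z-\log(1+z)$ is increasing for $z\ge0$,

$$\mathrm{KL}(q\|p_g)\le1+\sum_{i=1}^{K-1}\Big[1-i\log\Big(1+\frac1i\Big)\Big]=\log\frac{K!\,e^K}{K^K}.$$

The last inequality of the theorem is Stirling's bound $K!\le eK^{K+1/2}e^{-K}$. ∎
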